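\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pu}{\pi_{\cup}}
\newcommand{\os}{\omega^{\star}}
\newcommand{\ns}{\nu^{\star}}

\title[]{Parameter estimation from merged surveys when each unit carries only its own weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When several surveys are merged, a unit carries the weight from each survey that selected it, but not the weights it would have had in the others. Its inclusion probability in the merged sample is then unknown. We study such data for an i.i.d.\ population of size $N$ and $K$ independent Poisson surveys whose duplicate records can be linked.
For fixed $K$, bounded weights, any known restriction on coverage and finitely many bounded population level constraints, we obtain the semiparametric efficiency bound, conditionally on the sample size. It is determined by a single function, the efficient visibility. A penalized empirical likelihood estimator attains the bound at each fixed population distribution, with no model for the weights.
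We then find the price of the missing weights in estimating a bounded mean. If $K$ is fixed, frame membership is unrecorded and the positive inclusion probabilities are at least $\rho\le1/2$, the minimax risk is of order $\min\{1,1/(N\rho^{d})\}$, where $d$ is the least degree of an inclusion--exclusion formula for the frames. As $\rho\to0$ we obtain the exact constant, and the exact limiting risk when overlaps are too few or cannot be linked. If only the merged inclusion probability is bounded below, by a constant $\rho\le 1/2$, polynomial rates of convergence disappear at $K\sim\log N/\log\log N$.
\end{abstract}

\maketitle

\section{Introduction}

Demographers and other social scientists often work with a dataset assembled from several surveys of one population. Each survey oversamples a different group, so together they can be far more informative than any one of them. The natural way to realize this gain is to weight a unit by the inverse of its probability of being selected at least once. However, the design variables are usually withheld. A record comes with the weight from the survey that selected it, which we call its \emph{own weight}. It does not come with its \emph{cross weights}, those it would have received in the other surveys. It may not even say which other sampling frames contain the unit.

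\citet{chr} combine an informative sample with population level information through a composite empirical likelihood. The design enters through the \emph{conditional visibility}, the expected inclusion probability given the observed variables. They note that a merged dataset may have no tractable design, and suggest that the weights of the component surveys can stand in for one. They leave open how these weights are best combined, and how much is lost by having nothing more. These are the two questions of this paper.

Several methods for combining samples are available. The estimators of \citet{bankier} and \citet{kalton} use cross weights. So does the nonparametric maximum likelihood estimator of \citet{vardi}, whose efficiency was studied by \citet{gvw}. The estimator of \citet{hartley} and the multiplicity estimator of \citet{mecatti} avoid cross weights, but use frame membership or the number of frames containing each unit. Further estimators for multiple frames are given by \citet{lohrrao} and \citet{raowu}, and \citet{saegusa} develops a large sample theory for Hartley's weights. When membership is unknown, \citet{goodman52} and \citet{deming} estimate the overlap of lists by matching equal probability samples from them.

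Efficiency bounds that treat the weights as random variables are more recent. \citet{mtk} derive them for a single informative Poisson sample, and \citet{mk} for a probability sample combined with a non-probability sample. To our knowledge, neither an efficiency bound nor a minimax rate has been given for merged probability samples with own weights only.

In this paper we give both, for independent Poisson surveys of an i.i.d.\ population with linked records. Section \ref{sec:model} shows that own weights identify the joint distribution of all the weights, including those never seen. Any knowledge about coverage then becomes population level information, and Section \ref{sec:el} adds it to the empirical likelihood. In Section \ref{sec:asymp} we show, for bounded weights and a fixed number of surveys, that the resulting estimator is efficient. Its covariance has the form found by \citet{chr}, with their conditional visibility replaced by an \emph{efficient visibility}, which we compute in several cases. Its advantage over Hartley's weights can be arbitrarily large.

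Section \ref{sec:price} gives the worst case cost of the missing weights for a bounded mean. With cross weights, consistency needs only a growing sample. With $K$ frames of unknown overlap it needs samples much larger than $N^{1-1/K}$, even if the population distribution of the weights is known. We determine the corresponding exponent for every system of frames, and the number of surveys at which polynomial rates are lost.

Several of our tools have earlier sources. Inversion of a thinning goes back to \citet{goodman49}, and \citet{cohen} construct unbiased estimators from related partial observations. The projection argument follows \citet{rrz}. Ridge regularization of many moment conditions is used by \citet{carrasco} and \citet{kremer}. The approximation problem in Section \ref{sec:price} is that of \citet{linial}, and our lower bounds use moment matching, as \citet{rrss} and \citet{wuyang} do for counting distinct elements.

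\section{Model and Design Specification}\label{sec:model}

The population consists of $N$ i.i.d.\ draws of $(V,\pi)$ from a distribution $P$. The vector $V$ of responses and covariates lies in a Euclidean space $\mathbb{V}$. The vector $\pi=(\pi_1,\ldots,\pi_K)$ holds the inclusion probabilities of the unit in the $K$ surveys, and $\pi_k=0$ means that the unit is outside the $k$th frame. Since $\pi$ is computed from hidden design variables, its components may depend on $V$ and on each other in any way. Expectation under the population and the designs is denoted by $E$, and we write $mf=\int f\,dm$ for a measure $m$.

\subsection{Model specification}
The parameter $\theta_0$ and the population level information are specified by
\begin{equation}\label{eq:model}
E[\psi_{\theta_0}(V)]=0,\qquad E[h(V)]=0 .
\end{equation}
The functions $\psi_\theta$ and $h$ are known, and $\psi_\theta$ has the same dimension as $\theta$. The finite vector $h$ may be empty.

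\subsection{Design specification}
Let $I_k$ indicate that a unit is selected by survey $k$.

\medskip
\noindent{\bf Assumption 1: Independent Poisson surveys.} Given the population, the indicators are independent across units and surveys, and $I_k=1$ with probability $\pi_k$.

\medskip
\noindent{\bf Assumption 2: Own weights and linked records.} Put $U=(I_1\pi_1,\ldots,I_K\pi_K)$. The merged dataset contains one record $(V,U)$ for each unit with $U\ne0$, and nothing about the other units.

\medskip
The merged inclusion probability is $\pu=1-\prod_k(1-\pi_k)$. It is in general not observed. Following \citet{chr}, we call $\nu=E[\pu\mid V]$ the conditional visibility and $\Upsilon=E[\pu]$ the visibility factor.

\medskip
\noindent{\bf Assumption 3: Bounded weights and known restrictions.} For some $\delta>0$, let $\mc{X}$ be the set of $(v,u)$ with $v\in\mathbb{V}$, $u\in(\{0\}\cup[\delta,1])^K$ and $u\neq0$. There is a known Borel set $\Pi\subseteq\mc{X}$ with $P(\Pi)=1$.

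\medskip
The set $\Pi$ expresses whatever the analyst knows about the designs. If the frames are only known to cover the population together, then $\Pi=\mc{X}$. We speak of \emph{complete frames} if $\Pi=\mathbb{V}\times[\delta,1]^K$. If frame membership is recorded in $V$, then $\Pi$ fixes which components vanish for each $v$. Assumption 3 is in force until the end of Section \ref{sec:asymp}. We denote by $\mc{M}$ the set of all $P$ with $P(\Pi)=1$ and $Ph=0$.

\subsection{The sample distribution of a merged dataset}
Functions on $\mc{X}$ are extended by zero at $u=0$, and $I_k/\pi_k$ is read as zero when $I_k=0$. Define a measure $M$ on $\mc{X}$ by $Mf=E[f(V,U)]$. Given their number $n$, the records are i.i.d.\ from $Q=M/\Upsilon$.

Let $S(u)=\{k:u_k>0\}$, and let $u^A$ be $u$ with the components outside $A$ set to zero. For an integer $s$ define
\begin{equation}\label{eq:T}
T_sf(v,u)=\sum_{A\subseteq S(u)}f(v,u^A)\prod_{k\in A}u_k^{s}\prod_{k\in S(u)\setminus A}(1-u_k^{s}),
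\end{equation}
and write $T=T_1$. By Assumption 1, $Tf(V,\pi)=E[f(V,U)\mid V,\pi]$.

\begin{lem}\label{lem:inv}
Under Assumptions 1--3, the following hold.
\begin{enumerate}
\item $T$ is invertible, with $T^{-1}=T_{-1}$.
\item $P\le\delta^{-K}M$, and $M(Tf)\le2^KMf$ for $f\ge0$. Both $T$ and $T^{-1}$ are bounded on $L^2(M)$ and preserve bounded functions.
\item For bounded $b$, $Pb=Q(T^{-1}b)/Q(T^{-1}\one_{\mc{X}})$. In particular $Q$ determines $P$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix.\end{proof}

We call $\omega\in L^2(M)$ a \emph{merging weight} if $T\omega=1$ on $\Pi$, up to $M$-null sets. This is a weight that can be computed from the record and is unbiased for every unit considered possible. One that is always available is
\begin{equation}\label{eq:ie}
T^{-1}\one_{\mc{X}}=1-\prod_{k=1}^KZ_k,\qquad Z_k=1-I_k/\pi_k .
\end{equation}
With complete frames, Hartley's weights $\sum_k\alpha_k(V)I_k/\pi_k$, with $\alpha_k\ge0$ and $\sum_k\alpha_k=1$, are others.

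The merging weights form a translate of the closed subspace
\[
\mc{N}=\{T^{-1}b:\ b\in L^2(M),\ b=0\text{ on }\Pi\}.
\]
So there is a unique merging weight $\os$ of least norm. We define the \emph{efficient visibility} by
\begin{equation}\label{eq:nustar}
\ns=1/E[(\os)^2\mid V].
\end{equation}

\begin{lem}\label{lem:vis}
Under Assumptions 1--3, $E[\os f\mid V]=0$ for all $f\in\mc{N}$, so $E[\omega^2\mid V]\ge1/\ns$ for every merging weight $\omega$. The function $\ns$ is bounded away from zero, and
\begin{equation}\label{eq:chain}
\ns\ \le\ 1/E[\pu^{-1}\mid V]\ \le\ \nu .
\end{equation}
With complete frames, the first inequality is an almost sure equality if and only if $\pu$ is almost surely a function of the record on $\{U\ne0\}$.
\end{lem}
\begin{proof} See Appendix.\end{proof}

\section{Empirical likelihood to incorporate own weights and population level information}\label{sec:el}

The weight $\os$ depends on $P$, but it need not be estimated. If $b$ vanishes on $\Pi$, its population mean is known to be zero. By Lemma \ref{lem:inv} this is the constraint $Q(T^{-1}b)=0$ on the observed data.

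For example, take two complete frames and $b=a(v,u_2)\one\{u_1=0\}$. Then
\[
T^{-1}b=a(V,\pi_2)\,\frac{I_2}{\pi_2}\Big(1-\frac{I_1}{\pi_1}\Big).
\]
The constraint says that the units found in both surveys, weighted by $1/\pi_1$, should reproduce the second survey.

Let $b_1,b_2,\ldots$ be the indicators of the intersections of $\mc{X}\setminus\Pi$ with the rectangles having rational vertices. Fix a bounded function $\omega_0$ with $T\omega_0=1$ on $\Pi$, for instance \eqref{eq:ie}. For an integer $J_n$ put
\[
x=\omega_0h,\qquad z=(2^{-j}T^{-1}b_j)_{j\le J_n},\qquad \xi=(x^T,z^T)^T .
\]
A subscript $i$ denotes evaluation at the $i$th record. In the first step, for a number $\eta_n>0$, we find $\hat w$ by maximizing
\begin{equation}\label{eq:el}
\sum_{i=1}^n\log w_i-n\sum_{i=1}^nw_i-\frac{n}{2\eta_n}\Big\|\sum_{i=1}^nw_iz_i\Big\|^2
\quad\text{subject to } w_i>0,\ \ \sum_{i=1}^nw_ix_i=0 .
\end{equation}
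In the second step we find $\hat\theta$ by solving
\begin{equation}\label{eq:second}
\sum_{i=1}^n\hat w_i\,\omega_{0i}\,\psi_\theta(V_i)=0 .
\end{equation}

The objective in \eqref{eq:el} is strictly concave. The final weights $\hat w_i\omega_{0i}$ satisfy the population level constraints exactly and do not depend on $\psi$. They are positive whenever $\omega_0$ is, as for Hartley's weights with $\alpha_k=1/K$.

If $K=1$ and $\Pi=\mc{X}$, the penalty vanishes and the linear term forces $\sum_i\hat w_i=1$. By Lemma 4.1 of \citet{chr}, $\hat\theta$ is then their estimator with the visibility taken to be $\pi$.

\section{Asymptotic properties of the estimator}\label{sec:asymp}

In this section $K$ and $P\in\mc{M}$ are fixed. The data are $n\to\infty$ i.i.d.\ records from $Q$, and $N$ is not used. We make the following assumptions.
\begin{list}{}{}
\item[A.1.] The function $h$ is bounded and $E[hh^T]$ is nonsingular.
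\item[A.2.] On a neighborhood of $\theta_0$, $\psi_\theta(v)$ is continuously differentiable in $\theta$. Both $\|\psi_{\theta_0}\|$ and $\sup_\theta\|\partial\psi_\theta/\partial\theta\|$ are square integrable, and $G=E[\partial\psi_{\theta_0}/\partial\theta]$ is nonsingular.
\item[A.3.] $J_n\to\infty$, $\eta_n\to0$ and $n\eta_n^6\to\infty$.
\end{list}
Assumption A.3 does not involve $P$. Writing $\psi=\psi_{\theta_0}$, define
\begin{gather}
\mathbb{G}=E[\psi\psi^T/\ns],\qquad \mathbb{K}=E[\psi h^T/\ns],\qquad \mathbb{H}=E[hh^T/\ns],\nonumber\\
\phi=-G^{-1}(\psi-\mathbb{K}\mathbb{H}^{-1}h),\qquad
\mc{V}^\star=\Upsilon\,G^{-1}\left(\mathbb{G}-\mathbb{K}\mathbb{H}^{-1}\mathbb{K}^T\right)(G^T)^{-1}.\label{eq:V}
\end{gather}

\begin{thm}\label{thm:bound}
Under Assumptions 1--3, A.1 and A.2, the efficient influence function for $\theta$ at $P$ in the model $\mc{M}$ is $\Upsilon\os\phi$, and its covariance under $Q$ is $\mc{V}^\star$. The limit distribution of every regular estimator is a convolution of $N(0,\mc{V}^\star)$ with another distribution. For subconvex losses, the local asymptotic minimax risk of every estimator is at least the risk under $N(0,\mc{V}^\star)$.
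\end{thm}
\begin{proof} See Appendix.\end{proof}

Paths are allowed to be one sided, as in \citet[Chapter 25]{vdv}. This lets the theorem cover distributions $P$ that occupy only part of $\Pi$.

\begin{thm}\label{thm:el}
Under Assumptions 1--3 and A.1--A.3, with probability tending to one \eqref{eq:el} has a unique maximizer and \eqref{eq:second} has a unique root $\hat\theta$ in a fixed neighborhood of $\theta_0$. Moreover,
\[
n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\Upsilon\os_i\phi(V_i)+o_p(1)\ \Rightarrow\ N(0,\mc{V}^\star).
\]
\end{thm}
\begin{proof} See Appendix.\end{proof}

With $\nu$ in place of $\ns$, \eqref{eq:V} is the covariance in Theorem 6.2 of \citet{chr}, when the expectations there are taken under the sample distribution. With the middle term of \eqref{eq:chain} in place of $\ns$, it is the covariance obtained when $\pu$ is supplied for each record; this is the case $K=1$ of Theorem \ref{thm:el}. So the three terms of \eqref{eq:chain} correspond to having own weights, having cross weights, and knowing the conditional visibility.

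The gain over Hartley's weights has no upper limit. Take complete frames, and let $\pi$ equal $(1/2,\epsilon)$ or $(\epsilon,1/2)$ with equal probability, independently of $V$. Every Hartley weight has $E[\omega^2\mid V]\ge1/(4\epsilon)$. Since $\pu$ is constant, Lemma \ref{lem:vis} gives $1/\ns\le2$. The estimator achieves this without being told that $\pu$ is constant.

\subsection{Cases where the efficient visibility is explicit}
Let $o_k=1/\pi_k-1$ when $\pi_k>0$. For a complete frame let $\nu_k=E[\pi_k\mid V]$ and $\bar\pi_k=1/E[\pi_k^{-1}\mid V]$.

\begin{thm}\label{thm:closed}
Suppose Assumptions 1--3 hold.
\begin{enumerate}
\item If $\Pi=\mc{X}$, then $\os$ is given by \eqref{eq:ie}, and $1/\ns=1+E[\prod_{k:\pi_k>0}o_k\mid V]$.
\item If $\Pi=\{(v,u)\in\mc{X}:u_1>0\}$, then
\[
\os=1-Z_1\prod_{k\ge2}(1-I_k),\qquad 1/\ns=1+E\Big[o_1\prod_{k\ge2}(1-\pi_k)\,\Big|\,V\Big].
\]
\item If the frames are complete, the $\pi_k$ are independent given $V$, and all $\nu_k<1$, then
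\[
\frac{\ns}{1-\ns}=\prod_{k=1}^K\frac1{1-\nu_k}-\prod_{k=1}^K\left(\frac1{1-\nu_k}-\frac{\bar\pi_k}{1-\bar\pi_k}\right).
\]
\item Let the frames be complete, and let $ct\le\pi_k\le t$ for all $k$ and some $c,t>0$. Suppose the conditional distribution of $\pi$ given $V$ is at least $c$ times the product of its marginals. Then $|\ns-\sum_k\bar\pi_k|\le Ct^2$, where $C$ depends only on $K$ and $c$. The same bound holds with $\ns$ replaced by $1/E[\omega^2\mid V]$, where $\omega$ is the Hartley weight with $\alpha_k\propto\bar\pi_k$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix.\end{proof}

Part 2 describes a national sample supplemented by oversamples whose eligibility rules are hidden. The efficient weight of an oversampled unit is then one, as in the estimator of \citet{kimtam} for non-probability data. Thus the weights supplied with the oversamples do not help a regular estimator. Part 4 shows that, under its conditions, linkage gives no first order gain when sampling fractions are small. It also shows that surveys should be combined according to the harmonic means $\bar\pi_k$, and not their conditional visibilities $\nu_k$.

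\subsection{Estimating the asymptotic covariance matrix}\label{sec:var}
Regress each component of $\omega_{0i}\psi_{\hat\theta}(V_i)$ on $\xi_i$, minimizing the mean squared residual plus $\eta_n$ times the squared norm of the coefficient of $z$. Let $\hat r_i$ be the vector of residuals, and let $\hat G=n^{-1}\sum_i\omega_{0i}\,\partial\psi_{\hat\theta}(V_i)/\partial\theta$. Under the conditions of Theorem \ref{thm:el}, $\hat G^{-1}(n^{-1}\sum_i\hat r_i\hat r_i^T)(\hat G^T)^{-1}$ converges in probability to $\mc{V}^\star$. This is shown in the proof of that theorem.

\section{The price of the missing weights}\label{sec:price}

The results above hold at a fixed $P$, where overlaps of all possible orders are eventually plentiful. We now let the inclusion probabilities and the number of surveys vary with $N$. We keep Assumptions 1 and 2 and drop Assumption 3. Let $V=Y\in[0,1]$ and $\theta=E[Y]$, and allow estimators to use $N$. The minimax risk over a class of distributions is $\inf_{\hat\theta}\sup_PE(\hat\theta-\theta)^2$.

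In all classes below $\pu\ge\rho$. So with cross weights, the estimator $\frac12+N^{-1}\sum_{i=1}^n(Y_i-\frac12)/\pi_{\cup i}$ would have risk at most $1/(4N\rho)$.

\subsection{Frames with unknown overlap}
Let $\mc{C}$ be a nonempty family of nonempty subsets of $\{1,\ldots,K\}$, listing the sets of frames to which a unit may belong. Let $\mc{R}_N$ be the minimax risk over all $P$ under which $S(\pi)\in\mc{C}$ and $\pi_k\ge\rho$ for $k\in S(\pi)$. For $d\ge0$ define
\begin{equation}\label{eq:ed}
e_d=\min_{\beta}\ \max_{A\in\mc{C}}\ \Big|1-\sum_{S\subseteq A,\ 1\le|S|\le d}\beta_S\Big| .
\end{equation}
This is the least relative error in computing the size of the union of the frames linearly from the sizes of their intersections of order at most $d$. We have $e_0=1$, and $e_K=0$ by inclusion--exclusion.

Let $d_\star$ be the least $d$ with $e_d=0$. Call $\beta$ \emph{exact} if it attains zero in \eqref{eq:ed} for $d=d_\star$, and put
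\[
\sigma^2=\inf_{\beta\text{ exact}}\ \max_{A\in\mc{C}}\sum_{S\subseteq A,\ |S|=d_\star}\beta_S^2 .
\]

\begin{thm}\label{thm:degree}
Suppose Assumptions 1 and 2 hold, $K$ and $\mc{C}$ are fixed, and $0<\rho\le1/2$.
\begin{enumerate}
\item For all $N$ and $\rho$, $\mc{R}_N\asymp\min\{1,1/(N\rho^{d_\star})\}$, with constants depending only on $K$.
\item If $\rho\to0$ and $N\rho^{d_\star}\to\infty$, then $N\rho^{d_\star}\mc{R}_N\to\sigma^2/4$.
\item If $N\rho^d\to\infty$ and $N\rho^{d+1}\to0$ for an integer $0\le d<d_\star$, then $\mc{R}_N\to e_d^2/4$.
\item Suppose instead that records are not linked, so that each survey supplies only an unordered list of outcomes and own weights. If $\rho\to0$ and $N\rho\to\infty$, the minimax risk tends to $e_1^2/4$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix.\end{proof}

Each lower bound is proved within a family of populations that share one distribution of $\pi$. Hence no population level information about the designs alone can improve these risks.

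The rate available with cross weights is retained exactly when $d_\star=1$, for example when one frame is complete. If $d_\star\ge2$, the limiting risk is a step function of the sample size $N\rho$, which can change only as this passes $1,N^{1/2},N^{2/3},\ldots$. Without linkage it stays at the first step.

If $\mc{C}$ contains all nonempty sets, then $d_\star=K$ and $\sigma^2=1$. Indeed, M\"obius inversion shows that $\beta_S=(-1)^{|S|+1}$ is the only choice with zero error. By symmetry, $e_1=(K-1)/(K+1)$. So for two unlinked surveys of unknown overlap and small sampling fractions, the minimax root mean squared error tends to $1/6$, however large the samples are.

\subsection{Complementary designs and many surveys}
The purpose of merging is that each survey should make up for the weaknesses of the others. Accordingly, let $\mc{R}'_N$ be the minimax risk over all $P$ with $\pu\ge\rho$ and $\min_k\pi_k\ge\epsilon$.

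\begin{thm}\label{thm:many}
Suppose Assumptions 1 and 2 hold, $0<\rho\le1/2$ and $0\le\epsilon\le\rho$.
\begin{enumerate}
\item With constants depending only on $K$, $\mc{R}'_N\asymp\min[1,1/\{N(\epsilon+\rho^K)\}]$.
\item Let $\epsilon=0$ and let $\rho$ be fixed. If $N\to\infty$ and $K\log K/\log N\to\kappa\in[0,\infty]$, then
\[
\mc{R}'_N=N^{-\max(1-\kappa,\,0)+o(1)} .
\]
\end{enumerate}
\end{thm}
\begin{proof} See Appendix.\end{proof}

Part 1 shows that the difficulty is not confined to incomplete frames. In the worst case one must rely either on the smallest inclusion probability or on the units found in all $K$ surveys. Part 2 shows that polynomial rates end at $K\sim\log N/\log\log N$. This happens although a fixed fraction of the population is observed, and cross weights would give risk $O(1/N)$ for every $K$.

\section{Discussion}

Own weights do identify the design of a merged dataset in distribution, which supports the suggestion of \citet{chr}. Their empirical likelihood also extends to an efficient procedure, once knowledge about coverage is treated as population level information. The precision that results can nevertheless be much lower than with cross weights. For data producers the implication is that unit level information about the other designs is valuable, and in the worst case cannot be replaced by population level tables of the weights.

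The results have several limits. They assume Poisson sampling within surveys, weights on their original scale and, except in Theorem \ref{thm:degree}(4), error free linkage. The unbiasedness of merging weights uses only independence between surveys, but we have not derived efficiency bounds for clustered or fixed size designs. Theorem \ref{thm:el} is pointwise in $P$, and we have not studied the choice of $J_n$ and $\eta_n$ in finite samples.

\appendix
\section{Proofs}

\noindent{\bf Proof of Lemma \ref{lem:inv}}
\begin{proof}
The operator $T_s$ is the composition of $K$ commuting operators, one for each coordinate. Each leaves $f(0)$ unchanged and, for $u>0$, replaces $f(u)$ by $f(0)+u^s\{f(u)-f(0)\}$. Hence $T_sT_t=T_{s+t}$ and $T_0$ is the identity. This proves part 1.

Let $f\ge0$. The term $A=S(u)$ of \eqref{eq:T} gives $Tf\ge\delta^Kf$, so $Mf=P(Tf)\ge\delta^KPf$. Since $u^2\le u$ and $1-u^2\le2(1-u)$, we have $T_2f\le2^KTf$. Thus $M(Tf)=P(T_2f)\le2^KMf$. For general $f$, Jensen's inequality gives $(Tf)^2\le T(f^2)$, and a comparison of coefficients gives $|T_{-1}f|\le\delta^{-2K}T|f|$. Part 2 follows. Part 3 follows from $Q(T^{-1}b)=Pb/\Upsilon$.
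\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:vis}}
\begin{proof}
The element of least norm is orthogonal to $\mc{N}$. Since $T$ commutes with multiplication by functions of $v$, we have $af\in\mc{N}$ for $f\in\mc{N}$ and bounded $a(v)$. Hence $E[\os f\mid V]=0$, and $E[\omega^2\mid V]\ge1/\ns$ follows. Taking $\omega$ to be the bounded weight \eqref{eq:ie} bounds $\ns$ away from zero.

Since $P\ll M$, $E[\os\mid V,\pi]=1$ almost surely. Also $\os$ vanishes on $\{U=0\}$. The Cauchy--Schwarz inequality gives $E[(\os)^2\mid V,\pi]\ge1/\pu$, with equality only if $\os=1/\pu$ on $\{U\ne0\}$. This proves the first inequality and the necessity of the condition for equality. The second inequality is Jensen's.

Conversely, suppose the frames are complete and $1/\pu=\omega(V,U)$ on $\{U\ne0\}$. Then $T\omega=1$ almost surely under $P$. A record lies in $\Pi$ only if $U=\pi$, so $M\le P$ on $\Pi$. Thus $\omega$ is a merging weight, and it attains equality.
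\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:bound}}
\begin{proof}
Let $\mc{Z}$ be the sum of $\mc{N}$ and the span of the components of $\os h$. It is closed, and its elements have mean zero under $Q$. Since $1/\ns$ is bounded, $(\omega_0-\os)a\in\mc{N}$ for every square integrable $a(V)$. So $\os h$ may be replaced by $\omega_0h$ in the definition of $\mc{Z}$. By Lemma \ref{lem:vis} and $E[\phi h^T/\ns]=0$,
\begin{equation}\label{eq:orth}
\os\phi\perp\mc{Z}.
\end{equation}

\emph{Paths.} Let $\Gamma$ be the set of bounded $g$, vanishing outside $\Pi$, for which $P_t=P+t\,gM$ lies in $\mc{M}$ for all small $t\ge0$. It is a convex cone. Let $T^*$ be the adjoint of $T$ in $L^2(M)$. By Lemma \ref{lem:inv}, $|M(g\,Tf)|\le2^K\|g\|_\infty M|f|$, so $T^*g$ is bounded. Under $P_t$ the records have distribution proportional to $(1+tT^*g)Q$. This path is differentiable in quadratic mean, with score $\ell_g=T^*g-Q(T^*g)$. The scores form a convex cone.

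The $V$-marginal of $M$ is dominated by that of $P$, with density $\nu\le1$. So A.2 and the implicit function theorem show that $\theta(P_t)$ has derivative $-G^{-1}M(g\psi)$ at zero. This equals $M(g\phi)$, because $M(gh)=0$. Since $M(\os\phi)=P\phi=0$,
\[
Q(\Upsilon\os\phi\,\ell_g)=M(\os\phi\,T^*g)=M(g\phi\,T\os)=M(g\phi).
\]
Thus $\Upsilon\os\phi$ is an influence function.

\emph{The span of the scores.} Let $f\in L^2(Q)$ have mean zero and be orthogonal to every $\ell_g$. Then $M(g\,Tf)=0$ for $g\in\Gamma$. Put $\tilde h=(1,h^T)^T$ and $H=P(\tilde h\tilde h^T)$, which is nonsingular. For any bounded $g_0\ge0$ vanishing outside $\Pi$, let
\[
g=g_0-\frac{dP}{dM}\,\tilde h^TH^{-1}M(g_0\tilde h).
\]
This function is bounded and $M(g\tilde h)=0$. Because $h$ is bounded, $P+t\,gM\ge0$ for small $t\ge0$. Hence $g\in\Gamma$, and so $M(g_0\,Tf)=M(g_0\,c^T\tilde h)$ with $c=H^{-1}P(\tilde h\,Tf)$.

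As $g_0$ is arbitrary, $Tf=c_0+c_1^Th$ on $\Pi$, up to $M$-null sets. Integrating against $P$ gives $c_0=Mf=0$. Therefore $f-\os c_1^Th\in\mc{N}$, and $f\in\mc{Z}$. By \eqref{eq:orth}, $\Upsilon\os\phi$ lies in the closed span of the scores. So it is the efficient influence function. Its covariance is $\Upsilon E[\phi\phi^T/\ns]=\mc{V}^\star$.

Other paths cannot enlarge this span. The $b_j$ span a dense subspace of the functions in $L^2(M)$ that vanish on $\Pi$. By Lemma \ref{lem:inv}, $\mc{Z}$ is therefore the closed span of $\omega_0h$ and the $T^{-1}b_j$. These functions are bounded and have mean zero throughout the model, so every score is orthogonal to $\mc{Z}$.

The remaining assertions are the convolution and local asymptotic minimax theorems. They hold for a differentiable functional whenever the tangent set is a convex cone \citep[Theorems 25.20 and 25.21]{vdv}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:el}}
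\begin{proof}
Write $\eta=\eta_n$ and use bars for sample means. We have $Q\xi=0$, and $\|\xi\|$ is bounded uniformly in $n$. Let $D$ be the projection on the coordinates belonging to $z$, and put $\Sigma_\eta=Q(\xi\xi^T)+\eta D$.

The matrix $Q(xx^T)$ is nonsingular, by A.1 and $E[\omega_0^2\mid V]\ge1$. The triangle inequality then gives $\|\lambda\|\le C\{\|\lambda^T\xi\|_{L^2(Q)}+\|D\lambda\|\}$. Hence $\Sigma_\eta\succeq c\eta I$ for $\eta\le1$, with $c>0$ independent of $n$. Second moment calculations show that $\|\bar\xi\|$, $\|\overline{\xi\xi^T}-Q(\xi\xi^T)\|$ and $\|\overline{f\xi}-Q(f\xi)\|$ are $O_p(n^{-1/2})$ for fixed $f\in L^2(Q)$, whatever the value of $J_n$.

\emph{First step.} Let $L(\lambda)=\overline{\log(1+\lambda^T\xi)}-\eta\lambda^TD\lambda/2$. On the sphere $\|\lambda\|=Rn^{-1/2}\eta^{-1}$, whose radius is $o(\eta)$, Taylor's theorem gives
\[
L(\lambda)\le\|\lambda\|\,\|\bar\xi\|-\tfrac12\{c-o_p(1)\}\eta\|\lambda\|^2 .
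\]
For large $R$ this is negative with probability close to one. Since $L(0)=0$, there is then a stationary point $\hat\lambda$ inside the sphere, and $\|\hat\lambda\|=O_p(n^{-1/2}\eta^{-1})$.

Put $\hat w_i=1/\{n(1+\hat\lambda^T\xi_i)\}$. Stationarity says that $\sum_i\hat w_i\xi_i=\eta D\hat\lambda$. These are the Lagrange conditions for \eqref{eq:el}, so $\hat w$ is its unique maximizer. Expanding them gives $\bar\xi=\Sigma_\eta\hat\lambda+O_p(n^{-1}\eta^{-2})$. By A.3, $\hat\lambda=\Sigma_\eta^{-1}\bar\xi+o_p(n^{-1/2})$. Thus, for $f\in L^2(Q)$,
\[
\sum_i\hat w_if_i=\bar f-\beta_n^T\bar\xi+o_p(n^{-1/2}),\qquad \beta_n=\Sigma_\eta^{-1}Q(f\xi).
\]

The vector $\beta_n$ minimizes $Q\{(f-\beta^T\xi)^2\}+\eta\|D\beta\|^2$. Since $J_n\to\infty$ and $\eta\to0$, the minimum tends to the squared distance from $f$ to $\mc{Z}$. By Pythagoras' theorem, $\beta_n^T\xi$ converges in $L^2(Q)$ to the projection $f_{\mc{Z}}$ of $f$ on $\mc{Z}$. Both have mean zero, so
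\begin{equation}\label{eq:lin}
\sum_i\hat w_if_i=\overline{f-f_{\mc{Z}}}+o_p(n^{-1/2}).
\end{equation}
For $f=\omega_0\psi$, the function $f+G\os\phi=(\omega_0-\os)\psi+\os\mathbb{K}\mathbb{H}^{-1}h$ has components in $\mc{Z}$. So \eqref{eq:orth} gives $f-f_{\mc{Z}}=-G\os\phi$.

\emph{Second step.} Let $\Psi_n(\theta)$ be the left side of \eqref{eq:second}. By \eqref{eq:lin}, $\Psi_n(\theta_0)=O_p(n^{-1/2})$. We have $\max_i|n\hat w_i-1|=o_p(1)$. By A.2 and the uniform law of large numbers, the derivative of $\Psi_n$ converges in probability, uniformly near $\theta_0$, to $E[\partial\psi_\theta/\partial\theta]/\Upsilon$. So with probability tending to one, $\theta\mapsto\theta-\Upsilon G^{-1}\Psi_n(\theta)$ is a contraction of a small ball about $\theta_0$. Its fixed point satisfies $\hat\theta-\theta_0=-\Upsilon G^{-1}\Psi_n(\theta_0)+o_p(n^{-1/2})$, which is the stated expansion.

\emph{Covariance estimate.} The sample ridge coefficients of Section \ref{sec:var} differ from $\beta_n$ by $O_p(n^{-1/2}\eta^{-2})=o_p(1)$. By A.2, the convergence of $\beta_n^T\xi$ and Markov's inequality, $n^{-1}\sum_i\|\hat r_i+G\os_i\phi(V_i)\|^2=o_p(1)$. Also $\hat G\to G/\Upsilon$ in probability. Consistency follows.
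\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:closed}}
\begin{proof}
Given $(V,\pi)$ the $Z_k$ are independent. If $\pi_k>0$, then $Z_k$ has mean zero and variance $o_k$. Otherwise $Z_k=1$. We may rewrite \eqref{eq:T} as
\begin{equation}\label{eq:Tinv}
T^{-1}b(V,U)=\sum_{A}b(V,U^A)\prod_{k\in A}\frac{I_k}{\pi_k}\prod_{k\notin A}Z_k .
\end{equation}

1. Here $\mc{N}=\{0\}$, so \eqref{eq:ie} is the only merging weight. Its second moment is as stated.

2. The stated function $\omega$ is a merging weight with the stated second moment. If $b$ vanishes on $\Pi$, only nonempty sets $A$ with $1\notin A$ contribute to \eqref{eq:Tinv}. So $f=T^{-1}b$ vanishes unless $I_k=1$ for some $k\ge2$, and in that case $\omega=1$. Thus $M(\omega f)=Mf=0$, and $\omega=\os$.

3. Condition on $V$, so that the $U_k$ are independent. In this part, functions of $U$ need not vanish at zero. Put $a_k=1/(1-\nu_k)$ and $r_k=\bar\pi_k/(1-\bar\pi_k)=1/E[Z_k^2]$, and define
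\[
\chi=\prod_ka_k(1-I_k),\qquad \chi'=\prod_k\{a_k(1-I_k)-r_kZ_k\}.
\]
For any function $f$ of $U$, $E[\chi f]=f(0)$. Let $\mc{F}$ be the span of the functions $Z_kg$, with $g$ bounded and not depending on $U_k$. Its elements have mean zero given $\pi$. The $k$th factor of $\chi'$ is orthogonal to $Z_k$, so $\chi'\perp\mc{F}$. Expanding the product shows that $\chi-\chi'\in\mc{F}$. Therefore
\[
E[(\chi-\chi')^2]=E[\chi(\chi-\chi')]=\prod_ka_k-\prod_k(a_k-r_k)=:\Delta .
\]
Since $\bar\pi_k\le\nu_k$, we have $a_k-r_k\ge1$, and so $\Delta\ge r_1\ge\delta$.

The function $\omega=1-(\chi-\chi')/\Delta$ vanishes at zero, has mean one given $\pi$, and has second moment $1+1/\Delta$. So it is a merging weight. If $b$ is bounded and vanishes on $\Pi$, then $f=T^{-1}b$ lies in $\mc{F}$ by \eqref{eq:Tinv}, and $E[\omega f]=-f(0)/\Delta=0$. Such $f$ are dense in $\mc{N}$. Hence $\omega=\os$ and $\ns/(1-\ns)=\Delta$.

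4. Condition on $V$ and put $s=\sum_k\bar\pi_k\le Kt$. By enlarging $C$ we may assume $Kt\le1/2$. The stated Hartley weight has $E[\omega^2]\le1+1/s$. So $\ns\ge1/E[\omega^2]\ge s-s^2$.

For the reverse bound, tilt the $k$th marginal of $\pi$ by the density $\bar\pi_k/\pi_k$. Let $g$ be the density of the product of these tilted marginals with respect to the distribution of $\pi$. Then $0\le g\le c^{-K-1}$, $E[g]=1$ and $E[g\mid\pi_k]=\bar\pi_k/\pi_k$. Since $E[\os g]=1$, the Cauchy--Schwarz inequality gives
\[
\ns\le E\big[E(g\mid U)^2\,\one\{U\ne0\}\big].
\]
We have $1-Kt\le\prod_{j\ne k}(1-\pi_j)\le1$. So on $\{S(U)=\{k\}\}$, $E(g\mid U)\le(1-Kt)^{-1}\bar\pi_k/\pi_k$, and this event contributes at most $(1-Kt)^{-2}\bar\pi_k$. The event $\{|S(U)|\ge2\}$ has probability at most $K^2t^2$. Hence $\ns\le s+Ct^2$.
\end{proof}

The remaining proofs use the following construction. For a signed measure $\mu$ on the subsets of $\{1,\ldots,K\}$, write $\mu[S]=\mu\{A:A\supseteq S\}$. Thus $\mu[\emptyset]$ is its total mass. Expanding $(1-p)^{|A\setminus S|}$ gives
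\begin{equation}\label{eq:thin}
\mu_p(S):=\sum_{A\supseteq S}\mu(A)p^{|S|}(1-p)^{|A\setminus S|}=\sum_{W\supseteq S}(-1)^{|W\setminus S|}p^{|W|}\mu[W].
\end{equation}
A unit of type $A$ has $\pi_k=p$ for $k\in A$ and $\pi_k=\epsilon$ otherwise. For a probability measure $\mu_0\ge|t\mu|$, let $P_t$ be given by
\begin{equation}\label{eq:Pt}
P_t(A,\,Y=1)=\tfrac12(\mu_0+t\mu)(A),\qquad P_t(A,\,Y=0)=\tfrac12(\mu_0-t\mu)(A).
\end{equation}
The distribution of $\pi$ does not depend on $t$, and $\theta(P_t)=(1+t\mu[\emptyset])/2$.

\begin{lem}\label{lem:two}
Let $0<p\le1/2$ and $0\le\epsilon\le p$. Suppose $\mu_0=|\mu|$ is a probability measure and $\mu[S]=0$ for $1\le|S|\le d$. Put $\Lambda=6\cdot16^KN(p^{d+1}+\epsilon)$. For $0\le t\le1$, the larger of the risks of any estimator at $P_t$ and $P_{-t}$ is at least
\[
\tfrac14t^2\mu[\emptyset]^2\,(1-t\Lambda^{1/2}).
\]
For a suitable $t$ this is at least $\frac18\mu[\emptyset]^2\min\{1,1/(4\Lambda)\}$.
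\end{lem}
\begin{proof}
Give the analyst more information, by revealing for each selection whether $k\in A$. Let $l_A(o)$ be the probability that a unit of type $A$ shows the nonempty selection pattern $o$. The probability of no record is the same under $P_t$ and $P_{-t}$. Use the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$. The squared Hellinger distance for one unit is then at most
\[
2t^2\sum_o\frac{\{\sum_A\mu(A)l_A(o)\}^2}{\sum_A\mu_0(A)l_A(o)},
\]
where terms with zero denominator are omitted. Each term is at most its denominator. So the patterns with a selection outside $A$ contribute at most $K\epsilon$ to the sum.

Any other pattern is a nonempty set $S$, with $l_A(S)=\one\{A\supseteq S\}\,p^{|S|}(1-p)^{|A\setminus S|}(1-\epsilon)^{K-|A|}$. Its denominator is at least $2^{-K}p^{|S|}\mu_0[S]$. By \eqref{eq:thin},
\[
\Big|\sum_A\mu(A)l_A(S)\Big|\le\mu_0[S]\big\{2^Kp^{\max(|S|,\,d+1)}+K\epsilon p^{|S|}\big\}.
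\]
So each of these fewer than $2^K$ terms is at most $2\cdot8^K(p^{d+1}+\epsilon)$.

The squared Hellinger distance for $N$ units is therefore at most $t^2\Lambda$, and the total variation distance $\tau$ is at most $t\Lambda^{1/2}$. For any two parameter values, $(\hat\theta-\theta_1)^2+(\hat\theta-\theta_2)^2\ge(\theta_1-\theta_2)^2/2$. Integrating against the minimum of the two distributions shows that the larger risk is at least
\begin{equation}\label{eq:lecam}
(\theta_1-\theta_2)^2(1-\tau)/4 .
\end{equation}
This proves the first claim. For the second, take $t^2=\min\{1,1/(4\Lambda)\}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:degree}}
\begin{proof}
\emph{Upper bounds.} For coefficients $\beta$ put
\begin{equation}\label{eq:ht}
\omega=\sum_{1\le|S|\le d}\beta_S\prod_{k\in S}\frac{I_k}{\pi_k},\qquad
\hat\theta=\frac12+\frac1N\sum_{i=1}^n\omega_i\Big(Y_i-\frac12\Big).
\end{equation}
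For a unit with $S(\pi)=A$ we have $E[\omega\mid Y,\pi]=\sum_{S\subseteq A}\beta_S$ and
\[
E[\omega^2\mid Y,\pi]=\sum_{S,S'\subseteq A}\beta_S\beta_{S'}\prod_{k\in S\cap S'}\pi_k^{-1}
\le\rho^{-d}\sum_{S\subseteq A,\,|S|=d}\beta_S^2+O(\rho^{1-d}).
\]
The variance of $\hat\theta$ is at most $E[\omega^2]/(4N)$. If $\beta$ attains \eqref{eq:ed}, its bias is at most $e_d/2$. For $d=1$ it requires no linkage. Together with the constant estimator $1/2$, this gives all four upper bounds.

\emph{Lower bounds in parts 1 and 3.} From now on $p=\rho$ and $\epsilon=0$. Let $d<d_\star$. By linear programming duality in \eqref{eq:ed}, there is a signed measure $\mu$ on $\mc{C}$ with
\begin{equation}\label{eq:dual}
|\mu|[\emptyset]=1,\qquad \mu[\emptyset]=e_d>0,\qquad \mu[S]=0\quad(1\le|S|\le d).
\end{equation}
Lemma \ref{lem:two} with $t=1$ proves part 3. Its last claim, with $d=d_\star-1$, proves part 1. The constants depend only on $K$ because there are finitely many families $\mc{C}$.

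\emph{Lower bound in part 2.} Let $d=d_\star$ and fix a strictly positive probability measure $\mu_0$ on $\mc{C}$. Let $\beta$ minimize $\sum_{|S|=d}\mu_0[S]\beta_S^2$ over the affine space of exact coefficients, and call the minimum $s^2$. It is positive by the minimality of $d_\star$. The Lagrange multipliers form a signed measure $\mu$ on $\mc{C}$ with
\[
\mu[S]=0\quad(1\le|S|<d),\qquad \mu[S]=\mu_0[S]\beta_S\quad(|S|=d).
\]
Exactness gives $\mu[\emptyset]=\sum_S\beta_S\mu[S]=s^2$. So in \eqref{eq:Pt}, $\theta(P_t)=(1+ts^2)/2$.

For small $|t|$, the Fisher information of one unit is
\[
\mc{I}(t)=\{1+O(t^2)\}\sum_{S\ne\emptyset}\frac{\mu_\rho(S)^2}{(\mu_0)_\rho(S)} .
\]
By \eqref{eq:thin}, the terms with $|S|=d$ sum to $\rho^d\{s^2+O(\rho)\}$. Those with $|S|<d$ are $O(\rho^{2d-|S|})$, and those with $|S|>d$ are $O(\rho^{|S|})$. Hence $\mc{I}(t)=\{1+O(t^2)\}\rho^d\{s^2+O(\rho)\}$.

Take a smooth prior for $t$ supported in $[-t_0,t_0]$, with finite Fisher information $\mc{I}_0$. The van Trees inequality \citep{gilllevit} gives
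\[
\mc{R}_N\ge\frac{(s^2/2)^2}{N\sup_{|t|\le t_0}\mc{I}(t)+\mc{I}_0}.
\]
Letting $N\to\infty$ and then $t_0\to0$ yields $\liminf N\rho^d\mc{R}_N\ge s^2/4$.

The function $\sum_A\mu_0(A)\sum_{S\subseteq A,|S|=d}\beta_S^2$ is linear in $\mu_0$ and convex in $\beta$. By the minimax theorem, the supremum of $s^2$ over all probability measures $\mu_0$ is $\sigma^2$. Since $s^2$ is concave and nonnegative in $\mu_0$, strictly positive measures give the same supremum.

\emph{Lower bound in part 4.} We may assume $e_1>0$. Take $\mu$ from \eqref{eq:dual} with $d=1$, let $\mu_0=|\mu|$, and compare $P_{1}$ with $P_{-1}$. Discard any survey with $\mu_0[\{k\}]=0$. All own weights are equal, so the data reduce to the numbers of records with outcome $y\in\{0,1\}$ in each survey $k$.

This count vector, of dimension $q$ say, is a sum of $N$ i.i.d.\ vectors. Because $\mu[\{k\}]=0$, their characteristic function under $P_{\pm1}$ is
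\[
\varphi_\pm(s)=\sum_{A,y}P_{\pm1}(A,y)\prod_{k\in A}\{1+\rho(e^{\mathrm{i}s_{ky}}-1)\}
=1+\frac\rho2\sum_{k,y}\mu_0[\{k\}](e^{\mathrm{i}s_{ky}}-1)+O(\rho^2\|s\|^2).
\]
On the period cube centered at zero, for small $\rho$, we get $|\varphi_\pm|\le e^{-c\rho\|s\|^2}$ and $|\varphi_+-\varphi_-|\le C\rho^2\|s\|^2$. By Fourier inversion, the two probability mass functions differ everywhere by at most
\[
C\int N\rho^2\|s\|^2e^{-c(N-1)\rho\|s\|^2}ds=O\{\rho(N\rho)^{-q/2}\}.
\]
The count vectors have the same mean, and each coordinate has variance at most $N\rho$. The cube of half-width $R(N\rho)^{1/2}$ about this mean contains $O\{R^q(N\rho)^{q/2}\}$ lattice points. By Chebyshev's inequality it has probability at least $1-q/R^2$ under both distributions. So the total variation distance is at most $O(R^q\rho)+q/R^2$ for every $R\ge1$, and it tends to zero. Now \eqref{eq:lecam} completes the proof.
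\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:many}}
\begin{proof}
\emph{Upper bounds.} Since $\sum_k\pi_k\ge\pu\ge\rho$, the set $A=\{k:\pi_k\ge\rho/K\}$ is nonempty. The weight $\omega=1-\prod_{k\in A}Z_k$ can be computed from the record, because $Z_k=1$ when $I_k=0$. Given $(Y,\pi)$, it has mean one and second moment $1+\prod_{k\in A}o_k\le(K/\rho)^K$. If $\epsilon>0$, the weight $K^{-1}\sum_kI_k/\pi_k$ has mean one and second moment at most $1/\epsilon$. Using these weights in the estimator of \eqref{eq:ht}, or else the constant $1/2$, gives
\[
\mc{R}'_N\le\min\left\{1,\ \frac1{N\epsilon},\ \frac{(K/\rho)^K}{N}\right\}.
\]
This proves both upper bounds, since $K=o(\log N)$ when $\kappa<\infty$.

\emph{Lower bounds.} For $1\le m\le K$, M\"obius inversion gives a signed measure $\tilde\mu$ with $\tilde\mu\{A:A\subseteq W\}=\one\{|W|\ge m\}$ for all $W$. It has total mass one and is supported on $\{A:|A|\ge m\}$. Also $|\tilde\mu(A)|\le2^{|A|}$, so its total variation is at most $3^K$. For $1\le|S|\le K-m$,
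\[
\tilde\mu[S]=\sum_{W\subseteq S}(-1)^{|W|}\tilde\mu\{A:A\cap W=\emptyset\}=\sum_{W\subseteq S}(-1)^{|W|}=0 .
\]
Normalize $\tilde\mu$ to total variation one and apply Lemma \ref{lem:two} with $d=K-m$. Whenever $\epsilon\le p\le1/2$ and $1-(1-p)^m\ge\rho$, the populations $P_{\pm t}$ belong to the class. So for an absolute constant $C$,
\begin{equation}\label{eq:many}
\mc{R}'_N\ge C^{-K}\min\left\{1,\ \frac1{N(p^{K-m+1}+\epsilon)}\right\}.
\end{equation}
The choice $m=1$, $p=\rho$ proves part 1.

For part 2, first let $0<\kappa<\infty$, so that $K\to\infty$ and $C^K=N^{o(1)}$. Take $m=\lceil K/\log K\rceil$ and $p=1/m$. Then $1-(1-p)^m\ge1-1/e>\rho$, and
\[
p^{-(K-m+1)}=\exp[\{1+o(1)\}K\log K]=N^{\kappa+o(1)}.
\]
So \eqref{eq:many} gives the result. Finally, when $\epsilon=0$ the risk is nondecreasing in $K$, because an added survey may have all its inclusion probabilities equal to zero. The case $\kappa=0$ follows by comparison with $K=1$, and the case $\kappa=\infty$ by comparison with $\kappa=1$.
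\end{proof}

\end{document}
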